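# Terminal Layers and the Exact Convergence Rate of the SQP Method for Weakly Singular Hammerstein Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic form of the SQP error for tracking problems governed by a Hammerstein equation with singularity $(t-s)^{-\alpha}$ and an additive, box constrained control. We assume a strong second order condition and nonzero curvature of the nonlinearity at the final state. For an open set of starting points accumulating at the solution, the error concentrates in a layer at the final time whose width is halved in each step. Along these sequences the states converge Q-quadratically in $L_q$ if and only if $q\ge 1/(1-\alpha)$, and the controls if and only if $q=\infty$. For $\alpha\le 1/2$ and short horizons, the layer develops from every nearby starting point whose state and multiplier errors are bounded by a fixed multiple of the nonzero mean absolute state error.

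**AMS subject classification.** 49M15, 49M37, 45D05.

**Keywords.** Lagrange–Newton method, Q-quadratic convergence, two-norm discrepancy, weakly singular kernel, boundary layer.

## 1. Introduction

Convergence theorems for the Lagrange–Newton or SQP method in optimal control usually involve several norms. The second order condition is formulated in $L_2$, whereas the quadratic error estimate is obtained in a stronger norm. For Hammerstein equations with a singularity $(t-s)^{-\alpha}$, ALT, SONTAG and TRÖLTZSCH [1] use four norms, among them an $L_p$-norm with $p>1/(1-\alpha)$. Semilinear parabolic equations are treated by TRÖLTZSCH [8].

More recent results concern the reduced method, which solves the state and adjoint equations anew after each step. CASAS and MATEOS [3] prove quadratic convergence of its controls in all $L_q$ above a problem dependent exponent, under no-gap second order conditions and strict complementarity. FENG and ZHANG [5] treat ordinary differential equations in $L_\infty$ and, under structural assumptions, in $L_2$. These results are upper estimates. They do not say whether the iterates actually behave differently in the excluded norms.

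In this paper we ask whether the exponent $1/(1-\alpha)$ of [1] is visible in the iterates. We consider tracking problems with additive control which satisfy the second order condition of [1] and whose nonlinearity has nonzero curvature at the final state. For an open set of starting points we prove

$$x_n(t)-x_0(t)=C\,2^{n(1-\alpha)}\rho^{2^n}\big(e^{-\nu 2^n(T-t)}+o(1)\big),$$

where $x_0$ is the optimal state, $C\neq0$, $\nu>0$ and $0<\rho<1$.

Recall that errors $e_n\to0$ converge *Q-quadratically* if $e_{n+1}\le c\,e_n^2$. Along the sequences above, the states do so in $L_q$ exactly for $q\ge1/(1-\alpha)$, and the controls only for $q=\infty$ (Theorem 5.1). The R-order is two in all these norms. For $\alpha>1/2$ we obtain the exact range of $q$ in which all SQP sequences near the solution converge Q-quadratically, with state, control and adjoint state measured in $L_q$. This range does not contain $q=2$ (Corollary 5.3).

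The layer arises from a cone of initial directions which is dense in $L_q$ for each $q<1/(1-\alpha)$ (Theorem 5.2). For $\alpha\le1/2$, which includes boundary control of the heat equation, it also develops on short horizons from initial errors that are not concentrated at all (Theorem 5.4).

The closest asymptotic result known to us is linear: EVESON [4] describes high powers of Volterra convolution operators. Our stability argument is a pointwise version of the bootstrapping in [1]. The idea of rescaling after each step and studying a fixed point of the limit map comes from the renormalization method for parabolic equations, see BRICMONT, KUPIAINEN and LIN [2].

## 2. The control problem

We study the following case of the problem in [1]:

$$\text{(P)}\qquad \text{Minimize }\int_0^T\Big\{\tfrac12(x(t)-x_d(t))^2+\lambda u(t)^2\Big\}dt$$

subject to

$$x(t)=\int_0^tk(t,s)\{b(s,x(s))+u(s)\}\,ds,\qquad |u(t)|\le1 .$$

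Throughout, $0<\alpha<1$ and $\beta=1-\alpha$. Primes on $b$ denote derivatives with respect to $x$, and the argument $t$ is mostly suppressed.

**(A1)** $\lambda>0$, $x_d$ is Lipschitz, and $b,b',b'',b'''$ are bounded and Lipschitz on $[0,T]\times\mathbb R$.

**(A2)** $k(t,s)=\kappa(t,s)(t-s)^{-\alpha}/\Gamma(\beta)$, where $\kappa$ is Lipschitz on $\{0\le s\le t\le T\}$ and $\kappa(t,t)=1$.

Only values of $b$ near the optimal state matter, so a radiation law can be truncated to satisfy (A1). Consider a rod of unit length which is insulated at one end and receives the heat flux $b+u$ at the other. Its boundary temperature obeys such an equation with $\alpha=1/2$ and $\kappa=\sum_{j\in\mathbb Z}e^{-j^2/(t-s)}$.

Let $K$ be the integral operator with kernel $k$, let $K^\star$ be its adjoint, and put

$$(Rf)(t)=\int_0^T|t-s|^{-\alpha}f(s)\,ds .$$

We use the following standard facts, cf. [7].

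- $R^2f\le cRf$ for $f\ge0$, and $R^l$ has a bounded kernel if $l\beta>1$.
- $R:L_p\to L_q$ is continuous if $1/p-1/q<\beta$, and also if $1/p-1/q=\beta$ and $1<p<q<\infty$.
- For bounded $a$, the Volterra equation $\xi=K(a\xi+f)$ is uniquely solvable, and $|\xi|\le cR|f|$. The same holds for $K^\star$.

We write $w=(x,u,y)\in C\times L_\infty\times L_\infty$, where $y$ is the multiplier, and call $z=K^\star y$ the *adjoint state*. With $P$ the projection onto $[-1,1]$, let $w_0$ solve the optimality system

$$x_0=K(b(x_0)+u_0),\qquad y_0=x_0-x_d+b'(x_0)z_0,\qquad u_0=P(-z_0/(2\lambda)).\tag{2.1}$$

We assume:

**(SSC)** There is $\delta>0$ such that $\int_0^T(1+b''(x_0)z_0)\xi^2dt+2\lambda\|\eta\|_2^2\ge\delta\|\eta\|_2^2$ whenever $\xi=K(b'(x_0)\xi+\eta)$.

**(A3)** $\gamma:=-\frac12b''(T,x_0(T))\ne0$.

Condition (SSC) is equivalent to that of [1]. Assumption (A3) is needed only from Section 4 on. Generic constants $c$ depend on the problem only through $\alpha,\lambda,\delta$, the bounds in (A1) and (A2), an upper bound for $T$, and, from Section 4 on, a lower bound for $|\gamma|$.

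From (2.1) and (A2) we have $|x_0(t)-x_0(T)|+|z_0(t)|\le c(T-t)^\beta$. Hence $|y_0(t)-y_0(T)|\le c(T-t)^\beta$, and

$$z_0(t)=\frac{y_0(T)}{\Gamma(1+\beta)}(T-t)^\beta+O((T-t)^{2\beta}).\tag{2.2}$$

For a given $w$ put

$$\xi=x-x_0,\quad\eta=u-u_0,\quad\psi=y-y_0,\quad\zeta=K^\star\psi,\quad a=b'(x),\quad\mu=1+b''(x)z .$$

Let $\mathcal N=\{w:\|\xi\|_\infty+\|\psi\|_\infty\le\varepsilon_0\}$. If $\varepsilon_0$ is small, then (SSC) and continuity give, for $w\in\mathcal N$,

$$(\mu\hat\xi,\hat\xi)+2\lambda\|\hat\eta\|_2^2\ge\tfrac\delta2\|\hat\eta\|_2^2\quad\text{whenever }\hat\xi=K(a\hat\xi+\hat\eta).\tag{2.3}$$

The quadratic subproblem of [1] at $w$ is then uniformly convex. Its solution and multiplier form the next iterate $w^+$, characterized by

$$\begin{aligned}x^+&=K(b(x)+a(x^+-x)+u^+),\\ y^+&=x^+-x_d+az^++b''(x)z\,(x^+-x),\\ u^+&=P(-z^+/(2\lambda)).\end{aligned}$$

The SQP method is $w_{n+1}=w_n^+$, $n\ge1$. The old control does not enter the step, so $u_1$ need not be admissible. Subtracting (2.1), we find

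$$\xi^+=K(a\xi^++\eta^++r_1),\qquad\psi^+=\mu\xi^++a\zeta^++r_2,\qquad\eta^+=-\chi\zeta^+,\tag{2.4}$$

where $\chi$ is measurable, $0\le\chi\le1/(2\lambda)$, and

$$\begin{aligned}r_1&=b(x)-b(x_0)-b'(x)\xi,\\ r_2&=\{b'(x)-b'(x_0)-b''(x)\xi\}z_0-b''(x)\xi\zeta .\end{aligned}\tag{2.5}$$

## 3. Pointwise stability of the quadratic problems

**Lemma 3.1** *Assume* (A1), (A2), (SSC). *For all $w\in\mathcal N$ we have, pointwise,*

$$|\xi^+-Kr_1|+|\zeta^+-K^\star r_2|\le cR\big(|Kr_1|+|K^\star r_2|\big).\tag{3.1}$$

*Proof.* For $V=(V_1,V_2)$ set

$$\mathcal MV=\big(K(aV_1-\chi V_2),\,K^\star(\mu V_1+aV_2)\big).$$

We first show that $V=\mathcal MV+F$ implies $\|V\|_2\le c\|F\|_2$. Put $\hat\eta=-\chi V_2$, so that $2\lambda\hat\eta^2\le-\hat\eta V_2$. Solve

$$\hat\xi=K(a\hat\xi+\hat\eta),\qquad\hat\zeta=K^\star(\mu\hat\xi+a\hat\zeta).$$

Then $\|V-(\hat\xi,\hat\zeta)\|_2\le c\|F\|_2$, and $(\mu\hat\xi,\hat\xi)=(\hat\zeta,\hat\eta)$ by duality. From (2.3),

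$$\tfrac\delta2\|\hat\eta\|_2^2\le(\hat\zeta-V_2,\hat\eta)\le c\|F\|_2\|\hat\eta\|_2 .$$

This bounds $\hat\eta$, hence $\hat\xi$, $\hat\zeta$ and $V$.

Now take $V=(\xi^+,\zeta^+)$ and $F=(Kr_1,K^\star r_2)$, and fix $l$ with $l\beta>1$. Since $|\mathcal MV|\le cR|V|$, the operator $\mathcal M^l$ maps $L_1$ into $L_\infty$. Moreover, $\mathcal M^lV$ solves the same equation with $\mathcal M^lF$ in place of $F$. Therefore

$$\|\mathcal M^{2l}V\|_\infty\le c\|\mathcal M^lV\|_2\le c\|\mathcal M^lF\|_2\le c\|F\|_1\le c\,(R|F|)(t)$$

for every $t$. The identity $V-F=\sum_{j=1}^{2l-1}\mathcal M^jF+\mathcal M^{2l}V$ gives (3.1). □

We measure state, control and adjoint state in one norm,

$$e_q(w)=\|\xi\|_q+\|\eta\|_q+\|\zeta\|_q .$$

**Theorem 3.2** *Assume* (A1), (A2), (SSC), *and let $w\in\mathcal N$, $1\le q\le\infty$.*

(a) *If $q\ge\max(2,1/\beta)$ and $(q,\alpha)\ne(2,\frac12)$, then $e_q(w^+)\le c\,e_q(w)^2$.*

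(b) *If $w$ satisfies the first two equations of* (2.1)*, as in the reduced method, and $1/q<\min(3\beta,\beta+\frac12)$, then $\|\eta^+\|_q\le c\|\eta\|_q^2$.*

*Proof.* By (2.4), (2.5) and (3.1),

$$|\xi^+|+|\eta^+|+|\zeta^+|\le cR(\xi^2+\zeta^2).\tag{3.2}$$

In case (a), $R$ maps $L_{q/2}$ into $L_q$.

In case (b), the state and adjoint equations give $|\xi|\le cR|\eta|$ and $|\zeta|\le cR|\xi|\le cR|\eta|$. Choose $p\in[2,\infty]$ with $1/q-\beta<1/p<(1/q+\beta)/2$. Then $R$ maps $L_q$ into $L_p$ and $L_{p/2}$ into $L_q$. □

By (3.2) and (2.4), we may decrease $\varepsilon_0$ so that every SQP sequence starting in $\mathcal N$ remains there and converges uniformly to $w_0$.

## 4. The rescaled iteration

Assumptions (A1)–(A3) and (SSC) are now in force. Let $\mathcal X_\sigma$ be the Banach space of measurable functions on $(0,\infty)$ with norm

$$|X|_\sigma=\operatorname{ess\,sup}\,(1+\tau)^\sigma|X(\tau)|.$$

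Define $(SX)(\tau)=X(\tau/2)$ and

$$(IX)(\tau)=\int_0^\tau\frac{s^{-\alpha}}{\Gamma(\beta)}X(\tau-s)\,ds,\qquad(JX)(\tau)=\int_0^\infty\frac{s^{-\alpha}}{\Gamma(\beta)}X(\tau+s)\,ds .$$

Direct integration shows that $I:\mathcal X_\sigma\to\mathcal X_{\sigma-\beta}$ is continuous for $0\le\sigma<1$, and that the same holds for $J$ if $\sigma>\beta$. Also $IS=2^\beta SI$ and $JS=2^\beta SJ$.

For $\beta<\sigma<1$ we thus have continuous quadratic maps into $\mathcal X_\sigma$, defined for $X,Y\in\mathcal X_\sigma$ by

$$\Phi(X)=JS(X^2),\qquad\Theta(X,Y)=\Phi(X)+2(SX)(ISY)+d\,\tau^\beta(SX)^2,$$

where

$$d=-\frac{b'''(T,x_0(T))\,y_0(T)}{2\gamma\,\Gamma(1+\beta)}.$$

The *profiles* of $w$ with amplitude $A\ne0$ and width $h>0$ are

$$X(\tau)=\xi(T-h\tau)/A,\qquad Y(\tau)=\psi(T-h\tau)/A,$$

extended by zero for $\tau>T/h$.

**Lemma 4.1** *Let $\beta<\sigma<1$ and $\theta=\frac12\min(\beta,\sigma-\beta,1-\sigma)$. Suppose that $w\in\mathcal N$, $|A|\le1$, $h\le1$ and $|X|_\sigma,|Y|_\sigma\le M$. Then the profiles of $w^+$ with amplitude $A^+=\gamma A^2(h/2)^\beta$ and width $h/2$ satisfy*

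$$|X^+-\Phi(X)|_\sigma+|Y^+-\Theta(X,Y)|_\sigma\le c\,(h^\theta+|A|),\tag{4.1}$$

$$|X^+|_{\sigma+\theta}+|Y^+|_{\sigma+\theta}\le c,\tag{4.2}$$

*where $c$ also depends on $\sigma$ and $M$.*

*Proof.* Write $\tau=(T-t)/h$ and $\omega(t)=(1+\tau)^{-1}$. Since $h/\omega=h+T-t$ is bounded,

$$(T-t)^\beta\le(h/\omega)^\beta\le c(h/\omega)^\theta\le c .$$

As $\beta<\sigma+\theta<1$, the mapping properties of $I$ and $J$ yield

$$R\,\omega^{\sigma+\theta}\le c(h/\omega)^\beta\omega^{\sigma+\theta}\le c\,h^\theta\omega^\sigma\le c\,\omega^{\sigma+\theta}.\tag{4.3}$$

From $|\kappa(t,s)-1|\le c(T-s)$ we obtain

$$\zeta=Ah^\beta\big[IY+O((h/\omega)^\theta\omega^{\sigma-\beta})\big].\tag{4.4}$$

Put $\epsilon(t)=(h/\omega)^\theta+|A|$. We expand (2.5) by Taylor's formula, replace the coefficients by their values at $T$, and use (2.2) and (4.4). This gives

$$\begin{aligned}r_1&=\gamma A^2\big[X^2+O(\epsilon\,\omega^{2\sigma})\big],\\ Kr_1&=\gamma A^2h^\beta\big[J(X^2)+O(\epsilon\,\omega^{2\sigma-\beta})\big],\\ r_2&=\gamma A^2h^\beta\big[2X\,IY+d\,\tau^\beta X^2+O(\epsilon\,\omega^{2\sigma-\beta})\big].\end{aligned}$$

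Since $2\sigma-\beta\ge\sigma+\theta$, we have

$$\epsilon\,\omega^{2\sigma-\beta}\le(h^\theta+|A|)\omega^\sigma,\qquad|Kr_1|+|r_2|\le c|A^+|\omega^{\sigma+\theta}.$$

Now (3.1) and (4.3) imply

$$|\xi^+-Kr_1|+|\zeta^+|\le c|A^+|h^\theta\omega^\sigma .$$

Further, $|\mu-1|\le c|z|\le c(h/\omega)^\theta$, so (2.4) gives

$$\psi^+=\xi^++r_2+O(|A^+|h^\theta\omega^\sigma).$$

Dividing by $A^+$ and passing to the variable $2\tau$ proves (4.1) and (4.2) on $(0,2T/h)$. Beyond this interval, $X^+$, $Y^+$, $\Phi(X)$ and $\Theta(X,Y)$ all vanish. □

Thus the control, its bounds and the parameter $\lambda$ disappear from the limit map. The function $E(\tau)=e^{-\tau}$ satisfies $\Phi(E)=E$. We next examine the linear operators

$$\mathcal A=\Phi'(E),\qquad\mathcal BY=2(SE)(ISY).$$

**Lemma 4.2** *Let $\beta<\sigma<1$. In $\mathcal X_\sigma$, the distance of $\mathcal A^nX$ from $\operatorname{span}\{E,\tau E\}$ is at most $c\,2^{-n}|X|_\sigma$. The spectral radius of $\mathcal B$ is zero.*

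*Proof.* Let $|X|_\sigma\le1$ and write $X=E\phi$, so that $|\phi|\le e^\tau$. Then $\mathcal AX=2E\,\mathcal P\phi$, where

$$(\mathcal P\phi)(\tau)=\int_0^\infty\frac{s^{-\alpha}e^{-s}}{\Gamma(\beta)}\,\phi\Big(\frac{\tau+s}2\Big)ds .$$

By iteration, $(\mathcal P^l\phi)(\tau)=\int_0^\infty\phi(2^{-l}\tau+s)g_l(s)\,ds$, where $g_l$ has the Laplace transform

$$\prod_{j=1}^l(1+2^{-j}p)^{-\beta},\qquad\operatorname{Re}p>-2 .$$

Taking $p=-1/2$ shows that $\mathcal P^je^{\tau/2}\le ce^{\tau/2}$ uniformly in $j$.

Fix $l$ with $l\beta>3$. Inversion along $\operatorname{Re}p=-3/2$ shows that $g_l$, extended by zero, belongs to $C^2(\mathbb R)$, and that $g_l,g_l',g_l''$ are $O(e^{-3s/2})$. Hence $\mathcal P^l\phi$ and its first two derivatives are $O(e^{\tau/2})$. Since $(\mathcal Pf)''=\frac14\mathcal P(f'')$, we get

$$|(\mathcal P^n\phi)''|\le c\,4^{-n}e^{\tau/2},\qquad n\ge l.$$

So $\mathcal P^n\phi$ differs from an affine function by $O(4^{-n}e^{\tau/2})$. Multiplication by $2^nE$ proves the first claim.

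For the second, induction gives

$$|\mathcal B^nY|\le2^{\,n-\beta n(n-1)/2}\frac{\tau^{n\beta}e^{-\tau/2}}{\Gamma(1+n\beta)}\,|Y|_\sigma ,\qquad n\ge1.$$

It remains to use $\tau^{n\beta}/\Gamma(1+n\beta)\le4^{n\beta}e^{\tau/4}$. □

Consequently $Y=\Theta(E,Y)$ has the unique solution

$$Y_*=\sum_{n\ge0}\mathcal B^n\big((1+d\,\tau^\beta)E\big).$$

It is continuous and $Y_*(0)=1$. Thus $Z_*:=IY_*$ is continuous, tends to zero at infinity, and is not identically zero.

To remove the amplitude from the iteration, put

$$\ell(X)=2\int_0^\infty XE\,d\tau,\qquad\Psi(X)=\Phi(X)/\ell(\Phi(X)).$$

The map $\Psi$ is smooth near $E$ and has the fixed points $E_\nu=\frac{1+\nu}2e^{-\nu\tau}$, $\nu>0$.

**Lemma 4.3** *Let $\beta<\sigma<1$. For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $|X_1-E|_\sigma+\sum_n|D_n|_\sigma\le\varepsilon'$, then the sequence $X_{n+1}=\Psi(X_n)+D_n$ is well defined, stays within distance $\varepsilon$ of $E$, and converges to some $E_\nu$.*

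*Proof.* Let $\Pi X=X-\ell(X)E$ and $L=\Psi'(E)=\Pi\mathcal A$. As $\mathcal AE=2E$, we have $L^n=\Pi\mathcal A^n$. The vector $G=\Pi(\tau E)=-\partial_\nu E_\nu|_{\nu=1}$ satisfies $LG=G$.

By Lemma 4.2, $L^nX$ lies within $c\,2^{-n}|X|_\sigma$ of $\mathbb RG$, so $\|L^{n+1}-L^n\|\le c\,2^{-n}$. Therefore $L^n$ converges to a projection $\Lambda$ onto $\mathbb RG$ which commutes with $L$. On $\ker\Lambda$ the spectral radius of $L$ is at most $1/2$, and we choose there an equivalent norm with $\|L\|\le2/3$.

Near $E$ we use the coordinates $X=E_\nu+W$, $W\in\ker\Lambda$. In these coordinates $\Psi$ fixes each point $(\nu,0)$ and has the derivative $\operatorname{diag}(1,L)$ at $(1,0)$. Hence, near that point,

$$\|W_{n+1}\|\le\tfrac34\|W_n\|+c|D_n|_\sigma,\qquad|\nu_{n+1}-\nu_n|\le c(\|W_n\|+|D_n|_\sigma).$$

Summation bounds $\sum\|W_n\|$ and $\sum|\nu_{n+1}-\nu_n|$ by $c\varepsilon'$. For small $\varepsilon'$ the sequence therefore stays in the neighbourhood and converges. □

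**Definition.** An SQP sequence in $\mathcal N$ has a *terminal layer* if there are $h_*>0$ and $\rho\in(0,1)$ such that its profiles with

$$h_n=h_*2^{-n},\qquad A_n=\gamma^{-1}(4/h_n)^\beta\rho^{2^n}\tag{4.5}$$

converge to $(E,Y_*)$ in every $\mathcal X_\sigma$, $\beta<\sigma<1$.

**Theorem 4.4** *Let $\beta<\sigma<1$. There is $\varepsilon_1>0$, and for each $M$ there is $\varepsilon_2>0$, such that the following holds. If $w_1$ has profiles with*

$$|X_1-E|_\sigma\le\varepsilon_1,\qquad|Y_1|_\sigma\le M,\qquad h_1+|A_1|\le\varepsilon_2,$$

*then the SQP sequence starting at $w_1$ has a terminal layer.*

*Proof.* Choose an equivalent norm $\|\cdot\|$ on $\mathcal X_\sigma$ with $\|\mathcal B\|\le1/8$. Take $\varepsilon$ so small that $|X-E|_\sigma\le\varepsilon$ has two consequences: $\ell(\Phi(X))\in[\frac12,2]$, and the affine map

$$Y\mapsto\Theta(X,Y)/\ell(\Phi(X))\tag{4.6}$$

has Lipschitz constant at most $1/2$. Let $c_1$ bound the norm of its value at $Y=0$. With $\varepsilon'\le\varepsilon$ from Lemma 4.3, put $\varepsilon_1=\varepsilon'/2$. Choose $M'\ge2c_1+2$ such that $|Y|_\sigma\le M$ implies $\|Y\|\le M'$.

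We use the widths and amplitudes

$$h_{n+1}=h_n/2,\qquad A_{n+1}=\ell_n\gamma A_n^2h_{n+1}^\beta,\qquad\ell_n=\ell(\Phi(X_n)).$$

Suppose that $|X_n-E|_\sigma\le\varepsilon$ and $\|Y_n\|\le M'$ up to some index. For small $\varepsilon_2$ we then have $w_n\in\mathcal N$ and $|A_{n+1}|\le|A_n|/2$. Lemma 4.1 gives

$$X_{n+1}=\Psi(X_n)+D_n,\qquad Y_{n+1}=\Theta(X_n,Y_n)/\ell_n+D_n',$$

with $|D_n|_\sigma+\|D_n'\|\le c(h_n^\theta+|A_n|)$. These bounds decrease geometrically. For small $\varepsilon_2$ their sum is at most $\min(1,\varepsilon'/2)$. Lemma 4.3, with the later $D_n$ set to zero, and the choice of $M'$ then give both inequalities at the next index. So they hold for all $n$.

By Lemma 4.3, $X_n\to Be^{-\nu\tau}$ with $B=(1+\nu)/2$. Hence $\ell_n\to\ell_\infty=B\nu^{-\beta}$. The $Y_n$ converge to the fixed point of the limiting contraction (4.6), which is $BY_*(\nu\tau)$ by substitution. Repeated use of (4.2), with exponents increasing to 1, bounds the profiles in every $\mathcal X_{\sigma'}$, $\sigma'<1$. By interpolation they converge in all these spaces.

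Finally, the numbers $\rho_n=\ell_\infty\gamma A_n(h_n/4)^\beta$ are positive for $n\ge2$, tend to zero, and satisfy $\rho_{n+1}=(\ell_n/\ell_\infty)\rho_n^2$. Thus $\log\rho:=\lim2^{-n}\log\rho_n$ exists, and

$$2^n\log\rho-\log\rho_n=\sum_{j\ge n}2^{n-j-1}\log(\ell_j/\ell_\infty)\to0 .$$

It follows that $0<\rho<1$ and $BA_n\sim\gamma^{-1}(4\nu/h_n)^\beta\rho^{2^n}$. Replacing the widths by $h_n/\nu$ gives (4.5). □

## 5. Exact convergence rates of the SQP method

**Theorem 5.1** *Assume* (A1)–(A3), (SSC), *and let an SQP sequence have a terminal layer.*

(a) *For $1<q\le\infty$,*

$$\frac{\|x_{n+1}-x_0\|_q}{\|x_n-x_0\|_q^2}\sim\frac{e_q(w_{n+1})}{e_q(w_n)^2}\sim|\gamma|\,2^{-\beta}\Big(\frac q2\Big)^{1/q}h_n^{\beta-1/q},\tag{5.1}$$

*where $(q/2)^{1/q}=1$ for $q=\infty$. For $q=1$ both quotients are unbounded.*

(b) *Uniformly on $[0,T]$,*

$$u_n(t)-u_0(t)=-\frac{4^\beta}{2\lambda\gamma}\,\rho^{2^n}\Big[Z_*\Big(\frac{T-t}{h_n}\Big)+o(1)\Big].\tag{5.2}$$

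*The quotient $\|u_{n+1}-u_0\|_q/\|u_n-u_0\|_q^2$ tends to $2\lambda|\gamma|/(4^\beta\|Z_*\|_\infty)$ for $q=\infty$. It is unbounded for every $1\le q<\infty$.*

*Proof.* Let $q>1$ and $\max(\beta,1/q)<\sigma<1$. Convergence in $\mathcal X_\sigma$ gives $\|\xi_n\|_q\sim|A_n|(h_n/q)^{1/q}$, with the last factor equal to 1 for $q=\infty$. By (4.3),

$$|\eta_n|+|\zeta_n|\le cR|\psi_n|\le c|A_n|h_n^\theta\omega^\sigma .$$

Hence $e_q(w_n)\sim\|\xi_n\|_q$. Now (5.1) follows from $A_{n+1}=\gamma A_n^2(h_n/2)^\beta$.

By (4.4) and (4.5),

$$\zeta_n(t)=\gamma^{-1}4^\beta\rho^{2^n}[Z_*((T-t)/h_n)+o(1)]$$

uniformly. Since $z_0(T)=0$, the projection is inactive on a fixed interval ending at $T$ for all large $n$. There $\eta_n=-\zeta_n/(2\lambda)$. Outside this interval both sides of (5.2) are $o(\rho^{2^n})$. This proves (5.2) and the limit for $q=\infty$.

In each remaining case, let $g_n$ be the error in question divided by $\rho^{2^n}$. The quotient to be examined is $g_{n+1}/g_n^2$. We have $g_n\to0$, by (5.2) for the controls, and by comparison with $e_p$, $1<p<1/\beta$, for $\|\xi_n\|_1$ and $e_1$. Integration over the layer gives $g_n\ge c\,2^{-n}$. A bounded quotient would force $g_n$ to decay doubly exponentially, a contradiction. □

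**Remark.** At $q=1/\beta$ the limit in (5.1) is $|\gamma|(4\beta)^{-\beta}$, whichever starting point produced the layer. For the heat equation this critical norm is the $L_2$-norm, and the limit is $|b''(T,x_0(T))|/(2\sqrt2)$. For $q>1/\beta$ the quotient tends to zero. ◇

It remains to see which starting points produce a layer.

**Theorem 5.2** *Assume* (A1)–(A3), (SSC). *There is an open cone $\mathcal D\subset C\times L_\infty\times L_\infty$, dense in the $L_q$-norm for every $1\le q<1/\beta$, with the following property. For each $\hat w\in\mathcal D$ and all sufficiently small $\varepsilon>0$, every starting point in some neighbourhood of $w_0+\varepsilon\hat w$ produces a terminal layer.*

*Proof.* Let $\mathcal D$ consist of all $\hat w$ such that, for some $\sigma\in(\beta,1)$, $A\neq0$ and $h>0$, the profiles of $w_0+\hat w$ satisfy

$$|X-E|_\sigma<\varepsilon_1,\qquad|Y|_\sigma<1,\qquad h<\varepsilon_2 .$$

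Here $\varepsilon_1,\varepsilon_2$ belong to $\sigma$ and $M=1$ in Theorem 4.4. This set is an open cone. Multiplying $\hat w$ by $\varepsilon$ only multiplies $A$ by $\varepsilon$, so Theorem 4.4 applies near $w_0+\varepsilon\hat w$ for small $\varepsilon$.

For density, take any $\hat w$ and choose $\beta<\sigma<\sigma'<1/q$. Add $h^{-\sigma'}e^{-(T-t)/h}$ to its state component. The added term has $L_q$-norm at most $h^{1/q-\sigma'}$. With $A=h^{-\sigma'}$ the new profiles satisfy $|X-E|_\sigma+|Y|_\sigma=O(h^{\sigma'-\sigma})$. Both quantities tend to zero with $h$. □

Theorems 3.2(a), 5.1 and 5.2 together yield

**Corollary 5.3** *Assume* (A1)–(A3), (SSC). *If $\alpha>1/2$, then $e_q(w_n)$ converges Q-quadratically for all starting points in $\mathcal N$ if and only if $q\ge1/(1-\alpha)$. For $q=2$ this property holds if $\alpha<1/2$ and fails if $\alpha>1/2$.*

In contrast, by Theorem 3.2(b) the controls of the reduced method converge Q-quadratically in $L_2$ for all $\alpha<5/6$. For the heat equation they do so in every $L_q$, $q>1$.

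The starting points constructed above already contain a thin layer. On short horizons the method creates the layer itself.

**Theorem 5.4** *Let* (A1), (A2) *hold on $[0,T_0]$, and let $b''(0,0)\ne0$. For each $M$ there is $\varepsilon>0$ with the following property. Let $T\le\varepsilon$, let $w_0$ solve* (2.1) *on $[0,T]$, and suppose that*

$$0<\|x_1-x_0\|_\infty+\|y_1-y_0\|_\infty\le\min\Big(\varepsilon,\ \frac MT\|x_1-x_0\|_1\Big).\tag{5.3}$$

*Then* (SSC) *and* (A3) *hold. If $\alpha\le1/2$, or if $|x_1-x_0|$ is nondecreasing, the SQP sequence has a terminal layer.*

*Proof.* By (2.1), $|x_0|+|z_0|\le cT^\beta$. For small $T$, therefore, (SSC) holds with $\delta=2\lambda$, and $|\gamma|\ge|b''(0,0)|/4$. The constants of Sections 2–4 are thus uniform in $T$.

Suppose that there are counterexamples with $\varepsilon=\varepsilon^{(i)}\to0$. As initial width take the horizon, and as initial amplitude the middle term of (5.3). The profiles $X^{(i)},Y^{(i)}$ are bounded by 1 and supported in $[0,1]$, and $\int(X^{(i)})^2d\tau\ge M^{-2}$.

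Along a subsequence, $(X^{(i)})^2$ converges weakly-$*$ to $V^2$, where $V\ge0$ and $V\ne0$. In the monotone case $V$ is nonincreasing. Since $J$ is compact on bounded functions supported in a fixed interval, $\Phi(X^{(i)})\to\Phi(V)$ in $\mathcal X_\sigma$, for any fixed $\sigma\in(\beta,1)$.

For fixed $n$, apply Lemma 4.1 $n$ times. As $i\to\infty$, the state profile of $w_{n+1}$ tends to $\Phi^n(V)$, its multiplier profile stays bounded, and its amplitude and width tend to zero.

Put $v_0(t)=V(1-t)$. Then $\Phi^n(V)(\tau)$ is a positive multiple of $v_n(1-2^{-n}\tau)$, with $v_n$ as in Lemma 6.1 below. By that lemma we can fix $n$ such that $\Phi^n(V)$, after a dilation and multiplication by a constant, lies within $\varepsilon_1/2$ of $E$. These operations change width and amplitude by factors independent of $i$. So Theorem 4.4 applies to $w_{n+1}$ for large $i$, a contradiction. □

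**Remarks.**

1. Let $b(0,0)\ne0$, take $x_1=0$, and compute $y_1$ from the adjoint equation. Then $\|\psi_1\|_\infty\le c\|\xi_1\|_\infty$ and $x_0(t)=b(0,0)t^\beta(1+O(T^\beta))/\Gamma(1+\beta)$. So this ordinary starting point satisfies (5.3) for small $T$.

2. For $\alpha\le1/2$ we have not decided whether *all* SQP sequences are Q-quadratic for $1/\beta\le q<2$, or for $(q,\alpha)=(2,\frac12)$. We make no claim for the more general objectives and the state dependent control coefficients admitted in [1]. ◇

## 6. Appendix

Let $m$ be the probability measure $\beta s^{-\alpha}ds$ on $(0,1)$. For functions on $(-\infty,1]$ which vanish for $t\le0$, put

$$(Qv)(t)=\int v(t-s)^2\,dm(s).$$

In this section constants may depend on $v_0$.

**Lemma 6.1** *Let $v_0\ge0$ be bounded, measurable and not almost everywhere zero, and let $v_n=Q^nv_0$. Suppose that $\alpha\le1/2$ or that $v_0$ is nondecreasing. Then there is $\nu>0$ such that $v_n(1-2^{-n}\tau)/v_n(1)\to e^{-\nu\tau}$ in every $\mathcal X_\sigma$.*

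*Proof.* (a) *Basic bounds.* By homogeneity we may assume $v_0\le1$, and hence $v_n\le1$. Since $v_1(t)\ge\beta\int_0^tv_0^2$, the function $v_1$ has a positive lower bound on some interval $[1-t_1,1]$. The infima $a_n$ of $v_n$ on $[1-2^{1-n}t_1,1]$ satisfy $a_{n+1}\ge(2^{-n}t_1)^\beta a_n^2$. Therefore, with some $\rho_*>0$,

$$v_n(1)\ge\rho_*^{2^n},\qquad n\ge1.\tag{6.1}$$

On functions vanishing for $t\le0$, convolution with $m$ raises Hölder regularity by any amount less than $\beta$ [6, §3]. Squaring preserves this regularity. So $v_n\in C^2(-\infty,1]$ for large $n$. From

$$\|v_{n+1}'\|_\infty\le2\|v_n'\|_\infty,\qquad\|v_{n+1}''\|_\infty\le2\|v_n''\|_\infty+2\|v_n'\|_\infty^2$$

we get $\|v_n''\|_\infty\le c\,4^n$.

(b) *The $v_n$ become almost nondecreasing.* Let $\Delta_n=\sup_{s\le t\le1}(v_n(s)-v_n(t))$. We claim that

$$\Delta_n^{2^{-n}}\to0 .\tag{6.2}$$

If $v_0$ is nondecreasing, then $\Delta_n=0$. So let $\alpha\le1/2$.

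For $p\ge0$, consider the functions $g$ with values in $[0,\infty]$ which vanish up to some point $t_g\in[0,1)$ and for which $(t-t_g)^pg(t)$ is nondecreasing on $(t_g,1]$. Let $\mathcal C_p$ consist of the integrals of such functions with respect to positive measures. These cones increase with $p$, and the elements of $\mathcal C_0$ are nondecreasing. Moreover,

$$\mathcal C_p\cdot\mathcal C_{p'}\subset\mathcal C_{p+p'},\qquad m*\mathcal C_p\subset\mathcal C_{(p-\beta)_+}.\tag{6.3}$$

The first inclusion holds because $(t-s')/(t-s)$ is nondecreasing for $t>s'\ge s$. The second follows from

$$(m*g)(t)=(t-t_g)^\beta\int g\big(t_g+(1-s)(t-t_g)\big)\,dm(s).$$

We split the integral

$$v_1(t)^2=\beta^2\iint v_0(s)^2v_0(s')^2(t-s)_+^{-\alpha}(t-s')_+^{-\alpha}\,ds\,ds'$$

into the parts $|s-s'|<\varepsilon$ and $|s-s'|\ge\varepsilon$, where $0<\varepsilon<1$. The first part lies in $\mathcal C_{2\alpha}$ and is at most $(m\otimes m)\{|s-s'|<\varepsilon\}$. The second lies in $\mathcal C_{2\alpha-\alpha\varepsilon}$, because $(t-s')^{\alpha(1-\varepsilon)}(t-s)^{-\alpha}$ is nondecreasing on $(s',1]$ when $s'\ge s+\varepsilon$.

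Let $\vartheta\in(0,1)$. Since $\alpha\le\beta$, a small $\varepsilon$ gives

$$v_2=f+g,\qquad f\in\mathcal C_\beta,\quad f\le\vartheta,\qquad g\in\mathcal C_{\beta-\alpha\varepsilon},\quad g\le1 .$$

Expand $Q^j(f+rg)=\sum_ir^iP_{j,i}$ in powers of $r$. By (6.3) and induction, $P_{j,i}\in\mathcal C_{(\beta-i\alpha\varepsilon)_+}$. Thus $P_{j,i}$ is nondecreasing for $i\ge i_0:=\beta/(\alpha\varepsilon)$. The other terms satisfy

$$\sum_{i<i_0}P_{j,i}\le\vartheta^{-i_0}Q^j(f+\vartheta g)\le\vartheta^{-i_0}(2\vartheta)^{2^j}.$$

This bounds $\Delta_{j+2}$. As $\vartheta$ was arbitrary, (6.2) follows.

(c) *Three inequalities preserved by the iteration.* For large $n$, Taylor's formula gives $v_n'\ge-\Delta_n/s-c\,4^ns$ for all $s>0$. So $v_n'\ge-\epsilon_n$ with $\epsilon_n=c\,2^n\Delta_n^{1/2}$. This implies $v_{n+1}'\ge-2\epsilon_n$. Differentiating

$$v_{n+1}(t)=t^\beta\int v_n(t(1-s))^2\,dm(s),\qquad0<t\le1,$$

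we also find $tv_{n+1}'\ge\beta v_{n+1}-2\epsilon_n$. Together these give $v_{n+1}'\ge\beta v_{n+1}-4\epsilon_n$.

By (6.2) we can fix $l$ such that $v_l\in C^2$ and $v_l'\ge\beta v_l-\epsilon$, where $\epsilon=\frac\beta4\rho_*^{2^l}$. Put $f_j=v_{l+j}^{2^{-j}}$. For $j=0$ and all $t\le1$, $s\ge0$,

$$\begin{gathered}|f_j(t)-f_j(t-s)|\le cs,\\ 2f_j(t-s)\le f_j(t)+f_j(t-2s)+cs^2,\\ f_j(t-s)\le e^{-\beta s}f_j(t)+\epsilon s .\end{gathered}\tag{6.4}$$

Now $f_{j+1}(t)$ is the norm of $f_j(t-\cdot)$ in $L_p(m)$, with $p=2^{j+1}$. By Minkowski's inequality, (6.4) holds for all $j$ with the same constants. With (6.1) this gives

$$1-cs\le f_j(1-s)/f_j(1)\le1-\beta s/4,\qquad0\le s\le1 .\tag{6.5}$$

In particular $f_j'(1)\ge\epsilon$.

(d) *Convergence.* By (6.5), $(f_{j+1}(1)/f_j(1))^p$ lies between two fixed positive multiples of $2^{-j\beta}$. Hence $f_j(1)$ has a positive limit. Differentiation gives

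$$f_{j+1}'(1)=\int f_j'(1-s)\,dm_j(s),\qquad dm_j=\Big(\frac{f_j(1-s)}{f_{j+1}(1)}\Big)^{p-1}dm .$$

The mass of $m_j$ is at most 1 by Hölder's inequality. In the variable $\tau=2^js$, (6.5) bounds the density of $m_j$ above by $c\,\tau^{-\alpha}e^{-\beta\tau/4}$. For $\tau\le2^j/c$ it bounds the density below by $c^{-1}\tau^{-\alpha}e^{-c\tau}$.

The second inequality of (6.4) shows that

$$H_j(s):=f_j'(1)+cs-f_j'(1-s)\ge0$$

almost everywhere. Consequently

$$f_{j+1}'(1)\le f_j'(1)+c\,2^{-j}-\int H_j\,dm_j .$$

It follows that $f_j'(1)$ has a positive limit and that $\int H_j\,dm_j\to0$. By the lower bound on the density, $H_j(2^{-j}\tau)\to0$ in $L_1$ on bounded intervals. Therefore

$$2^j\big(1-f_j(1-2^{-j}\tau)/f_j(1)\big)\to\nu'\tau,\qquad\nu'=\lim f_j'(1)/f_j(1)>0,$$

locally uniformly. Taking $2^j$-th powers yields

$$v_{l+j}(1-2^{-j}\tau)/v_{l+j}(1)\to e^{-\nu'\tau}$$

locally uniformly. By (6.5) these functions are bounded by $e^{-\beta\tau/4}$, so they converge in every $\mathcal X_\sigma$. The lemma holds with $\nu=2^{-l}\nu'$. □
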